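# Downlink Beamforming With Any Fixed Number of Indefinite Shaping Constraints per User: Polynomial-Time Solvability and Its Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study transmit power minimization in a unicast downlink with signal-to-interference-plus-noise ratio (SINR) constraints, $J$ soft-shaping constraints, and individual shaping constraints of which at most $I$ per user are indefinite. Huang and Palomar solved the case $J=0$, $I\le2$ through semidefinite programming (SDP) relaxation, whose gap can be unbounded once $I=3$. We remove the restriction $I\le2$. For $J=0$ and every fixed $I$, given rational data, a power budget $P$ and an accuracy $\varepsilon$, a deterministic algorithm either certifies that the optimal power exceeds $P$ or returns exactly feasible beamformers within a factor $1+\varepsilon$ of optimal. Its running time is polynomial in the binary length of the input, hence in $\log(1/\varepsilon)$, for arbitrary numbers of users and antennas. Even $I$ may be unbounded, provided that boundedly many independent indefinite constraints are active at any one beam direction. We also classify all fixed pairs $(J,I)$. When the soft-shaping levels are allowed the same relative error $\varepsilon$, the task is solvable in polynomial time if $J=0$ or $J+I\le2$, and is NP-hard otherwise.**

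***Index Terms*—Computational complexity, downlink beamforming, indefinite shaping constraints, LP approach, SDP relaxation.**

## I. INTRODUCTION

A multiantenna base station can serve several users in one band if their beamformers are designed together. The standard design minimizes total power while giving each user a prescribed SINR. Two further requirements often appear. Soft-shaping constraints limit the total interference caused to other systems, and individual shaping constraints restrict the direction of each beam. The result is a nonconvex separable quadratically constrained quadratic program (QCQP).

The known solvable cases rest on tightness of the SDP relaxation. Bengtsson and Ottersten [3] treated SINR constraints alone, and Hammarwall, Bengtsson and Ottersten [4] added one indefinite constraint per user. Huang and Palomar [2] allowed either two indefinite constraints per user or two soft-shaping constraints. In [1] they added any number of semidefinite individual constraints. Their most general dual result [1, Th. 5.4] covers two indefinite constraints per user and no soft-shaping constraint, and recovers the powers from a linear program (LP).

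Later work has followed two routes. One finds further conditions for tightness, such as nondegeneracy [7], rank-one generated cones [8], or exactness of the separate blocks [9]. The other changes the transmission scheme so that higher-rank SDP solutions can be used [5], [6]. Neither solves the original problem when the relaxation has a gap, and three indefinite constraints can make the gap arbitrarily large (Section VII).

Two other bodies of work are relevant. The theory of interference functions [10]–[12] gives convergent iterations for strategies drawn from arbitrary compact sets, assuming that each per-user subproblem can be solved. To our knowledge, it gives no iteration bound polynomial in the input length. Quadratic systems with a fixed *total* number of constraints can be solved in polynomial time [14]–[16]. With $L$ users, however, our problem has up to $L(I+1)$ SINR and indefinite constraints, so a direct application is exponential in $L$.

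This paper makes two contributions, both in the computational model of Section II-C.

1. Without soft-shaping constraints, the problem is solvable in polynomial time for every fixed number $I$ of indefinite constraints per user (Theorem 4.7). The exponent is independent of $L$ and depends only on how many independent constraints can be active at one beam direction. To our knowledge, no such bound was known for $I=3$.
2. With $J\ge1$ soft-shaping constraints, the problem is solvable in polynomial time if $J+I\le2$ and is NP-hard otherwise (Theorems 5.1 and 5.2). In particular, adding one soft-shaping constraint to the setting of [1, Th. 5.4] makes it NP-hard.

The algorithm keeps the LP step of [1] but discards the SDP. It dualizes only the constraints that couple the users, and handles each user's nonconvex constraints exactly. The tools are established ones: Leontief substitution systems [13], the ellipsoid method [18], and the sampling theorem of Grigoriev and Pasechnik [15]. The hardness proof uses two earlier ideas. A single concave square can make optimization over a polytope NP-hard [19], and deformed cubes can have exponentially many vertices in a planar projection, even on a parabola [20], [21].

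Section II states the problem, and Section III revisits rank reduction. Section IV gives the dual algorithm, and Section V treats soft-shaping constraints. Sections VI–VIII contain a summary, examples and conclusions. Proofs are in the Appendix.

*Notation:* $(\cdot)^T$ and $(\cdot)^H$ denote transpose and conjugate transpose. The identity matrix is $\mathbf I$, the all-ones vector is $\mathbf 1$, and $A\bullet B=\operatorname{tr}(AB)$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. Other inequalities between vectors or matrices are entrywise.

## II. PROBLEM FORMULATION

### A. System Model and Beam Pattern Constraints

We use the multicell model of [1]. User $l\in\{1,\dots,L\}$ has a beamformer $w_l\in\mathbb C^K$. Let $R_{ml}\succeq0$ be the correlation matrix of the channel from the base station of user $l$ to user $m$. Then

$$\mathrm{SINR}_m=\frac{w_m^HR_{mm}w_m}{\sum_{l\ne m}w_l^HR_{ml}w_l+\sigma_m^2}.$$

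The requirement $\mathrm{SINR}_m\ge\rho_m$ is (2a) below, with $A_{mm}=R_{mm}$, $A_{ml}=-\rho_mR_{ml}$ for $l\neq m$, and $b_m=\rho_m\sigma_m^2$.

An individual shaping constraint has the form $w_l^HDw_l\ge0$ or $w_l^HDw_l=0$, with $D$ Hermitian. If $D$ is semidefinite, the constraint is either vacuous or confines $w_l$ to the null space of $D$. As in [1, Sec. III-A], all such constraints on user $l$ merge into a single one with a matrix $N_l\succeq0$. Thus $w_l$ must lie in

$$W_l=\{w:\ w^HN_lw=0,\ \ w^HD_{il}w\trianglerighteq_{il}0,\ i=1,\dots,I_l\},\tag{1}$$

where the $D_{il}$ are indefinite, $\trianglerighteq_{il}\in\{\ge,=\}$, and $I_l\le I$. Let $U_l$ be the set of unit vectors in $W_l$.

We define the *overlap* as the largest real dimension of

$$\operatorname{span}\{D_{il}:\ u^HD_{il}u=0\}$$

over all $l$ and all $u\in U_l$. It is at most $\min\{I,K^2\}$.

### B. Optimal Beamforming Problem and SDP Relaxation

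Put $f_s(w)=\sum_lw_l^HS_{sl}w_l$ for $s=0,\dots,J$, with $S_{0l}=C_l$. The problem (OBP) is to minimize $f_0(w)$ subject to

$$\sum_{l=1}^Lw_l^HA_{ml}w_l\ge b_m,\quad m=1,\dots,L,\tag{2a}$$

$$f_s(w)\le\tau_s,\quad s=1,\dots,J,\tag{2b}$$

$$w_l\in W_l,\quad l=1,\dots,L.\tag{2c}$$

All matrices are Hermitian, and we assume throughout that

$$A_{ml}\preceq0\ \ (m\ne l),\qquad b_m>0,\qquad C_l\succ0,\qquad S_{sl}\succeq0,\qquad\tau_s>0.\tag{3}$$

These are conditions (32)–(35) of [1]. A soft-shaping constraint with level zero is absorbed into the $N_l$ and is not counted in $J$.

Let $v^\star$ be the optimal value, with $v^\star=\infty$ for an infeasible problem. A finite $v^\star$ is attained because $C_l\succ0$. The relaxation (SDR) replaces each $w_lw_l^H$ by a matrix $X_l\succeq0$.

### C. Computational Model

The input consists of data with rational real and imaginary parts, a rational budget $P>0$, and a rational accuracy $\varepsilon\in(0,1)$. Its total binary length is $\Lambda$. Time is counted in bit operations.

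*Definition 2.1:* An algorithm *solves* (OBP) if it does one of the following:

- (a) it correctly reports that $v^\star>P$;
- (b) it returns $w$ satisfying (2a) and (2c) exactly, with $f_0(w)\le(1+\varepsilon)\min\{v^\star,P\}$ and $f_s(w)\le(1+\varepsilon)\tau_s$ for $s=1,\dots,J$.

For $J=0$, the output in (b) is exactly feasible. Since $W_l$ need not contain a nonzero rational point, each beamformer is returned as $\sqrt{x_l}\,u_l$, with $x_l$ and $u_l$ given exactly by algebraic numbers. Each user has its own representation.

## III. THE PRIMAL PERSPECTIVE REVISITED

We first record the range in which the relaxation suffices. The following is a small refinement of the rank reduction argument of [2], [23]. It contains the tightness statements for (OBP) in [1] and adds the case $J=I=1$.

*Proposition 3.1:* Suppose that $J+I\le2$ and that (SDR) is feasible. Then (SDR) has an optimal solution in which every $X_l$ has rank one. This also holds if the blocks have different sizes.

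*Proof:* See Appendix A. ■

## IV. INDIVIDUAL SHAPING CONSTRAINTS FROM THE DUAL PERSPECTIVE

### A. Properties of the SINR Constraints

The next two facts are classical in the theory of Leontief systems [13].

*Lemma 4.1:* Let $G$ be a real square matrix with nonpositive off-diagonal entries. Suppose that $Gx\ge b>0$ for some $x\ge0$. Then $G$ is invertible, $G^{-1}\ge0$, and $0<G^{-1}b\le x$.

Thus beamformers satisfying (2a) can be scaled down until all of (2a) holds with equality. This preserves (2c) and increases no $f_s$. The equality SINR constraints permitted in [1] therefore give the same optimal value.

A *column of user $l$* is a pair $(a,c)\in\mathbb R^L\times\mathbb R_+^{J+1}$ with $a_m\le0$ for $m\ne l$. Each $u\in U_l$ defines one:

$$a(l,u)=(u^HA_{ml}u)_{m=1}^L,\qquad c(l,u)=(u^HS_{sl}u)_{s=0}^J.$$

*Lemma 4.2:* For finitely many columns $(a_j,c_j)$ and $b>0$, suppose that the LP

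$$\min_{x\ge0}\Big\{\sum_jx_jc_{j0}:\ \sum_jx_ja_j\ge b,\ \ \sum_jx_jc_{js}\le\tau_s,\ s=1,\dots,J\Big\}\tag{4}$$

is feasible. Then it has an optimal solution with at most $L+J$ positive entries, including at least one for each user. For rational data, such a solution can be found in polynomial time.

These facts show that the power formula of [1] survives for any number of shaping constraints, once semidefiniteness of the dual slack is replaced by nonnegativity on $W_l$. The next statement is essentially the duality behind [11] and [13], and we include it to explain the algorithm.

*Proposition 4.3:* Let $J=0$, let (OBP) be feasible, and put $Z_l(y)=C_l-\sum_my_mA_{ml}$. Then

$$v^\star=\max\{b^Ty:\ y\ge0,\ \ u^HZ_l(y)u\ge0\ \text{ for all } l \text{ and } u\in U_l\}.$$

For any maximizer $y^\star$, each $U_l$ contains a vector $u_l$ with $u_l^HZ_l(y^\star)u_l=0$. For any such choice, the matrix $A=[u_l^HA_{ml}u_l]_{m,l}$ is invertible, $x=A^{-1}b$ is positive, and $w_l=\sqrt{x_l}\,u_l$ is optimal.

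*Proofs:* See Appendix B. ■

### B. The Single-User Problem

Testing dual feasibility is a separate problem for each user. We solve it with the following theorem.

*Lemma 4.4 ([15, Th. 1.2], for a sum of squares):* Given $k$ rational polynomials of degree at most two in $n$ real variables, one can compute a finite set of points meeting every connected component of their common real zero set. The time is $(2n)^{O(k)}$ times a polynomial in the input length. The points are given by real univariate representations of degree $(2n)^{O(k)}$.

The sign of a rational quadratic polynomial at such a point can be found in time polynomial in the sizes of the polynomial and the representation [17, Ch. 10]. A standard argument (cf. [17, Ch. 13]) extends the lemma to inequalities.

*Lemma 4.5:* Let $\Omega\subseteq\mathbb R^n$ be defined by $N$ constraints $q_i\ge0$ or $q_i=0$, where the $q_i$ are rational of degree at most two. Suppose that $k$ is given and that, at every point of $\Omega$, the vanishing $q_i$ span a space of dimension at most $k$. Then one can find a point of $\Omega$, or decide that it is empty, in time $(2n+N)^{O(k+1)}$ times a polynomial in the input length.

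*Proof:* See Appendix C. ■

Suppose that the overlap is at most $d$. With $n=2K$ and $k=d+3$, Lemma 4.5 searches for $u\in U_l$ with $u^HZu\le-\eta$, for any rational $Z$ and $\eta$. The three extra polynomials come from the unit norm, from $N_l$, and from $Z$.

### C. Optimal Beamformers via Linear Programming

Proposition 4.3 needs an exact dual optimum, which we cannot expect to compute. We instead collect the directions that arise as cutting planes and solve (4) over them. Each column is rounded in the unfavorable direction. This keeps the LP rational and makes its solutions satisfy the true SINR constraints exactly. We allow any $J$ here, for use in Section V.

---

**Algorithm 1: Budget Test**

`Input`: the data of (OBP), a power budget $\tau_0>0$, an accuracy $\varepsilon$, and a bound $d$ on the overlap.

`Output`: "no", or a list of weighted columns.

1. Rescale the data so that $b=\mathbf 1$ and $\tau_0=\dots=\tau_J=1$. Set
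$$n=L+J+1,\quad\delta=\frac\varepsilon3,\quad\kappa=\min_l\frac1{\operatorname{tr}C_l^{-1}},\quad\eta=\frac{\kappa\delta}2,\quad h=\frac\eta{2n}.$$
2. Run the ellipsoid method in the variables $z=(y,\mu)\in\mathbb R^L\times\mathbb R^{J+1}$, answering each query by Steps 3–5.
3. If $z$ violates one of the following inequalities, return that inequality:
$$0\le z\le\mathbf 1,\qquad\mathbf 1^Ty-\mathbf 1^T\mu\ge\delta.\tag{5}$$
4. Otherwise form $Z_l=\sum_{s=0}^J\mu_sS_{sl}-\sum_my_mA_{ml}$. Use Lemma 4.5 to search for $l$ and $u\in U_l$ with $u^HZ_lu\le-\eta$. If there are none, output "no" and stop.
5. Round $a(l,u)$ down and $c(l,u)$ up to multiples of $h$, obtaining $(\tilde a,\tilde c)$. Store this column with $l$ and $u$. Return the inequality
$$\mu^T\tilde c-y^T\tilde a\ge0.\tag{6}$$
6. When the ellipsoid method ends, solve (4) over the stored columns, with $b=\mathbf 1$ and levels $1+\varepsilon$. Output the solution given by Lemma 4.2.

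---

*Proposition 4.6:* Algorithm 1 runs in time $(2K+I)^{O(d+1)}$ times a polynomial in its input length. If it outputs "no", then $v^\star>\tau_0$. Otherwise it outputs rational weights $x_j>0$ on at most $L+J$ columns, at least one per user, such that

$$\sum_jx_j\tilde a_j\ge\mathbf 1,\qquad\sum_jx_j\tilde c_j\le(1+\varepsilon)\mathbf 1.\tag{7}$$

*Proof:* See Appendix D. ■

For $J=0$, every user receives exactly one column. This leads to our main result.

***Theorem 4.7:*** Let $J=0$, assume (3), and let an upper bound $d$ on the overlap be given. Then a deterministic algorithm solves (OBP), in the sense of Definition 2.1, in time

$$(2K+I)^{O(d+1)}\,\Lambda^{O(1)},$$

where the implied constants are absolute. In particular, the time is polynomial in each of the following cases, with $L$ and the number of semidefinite shaping constraints arbitrary:

- (i) $I$ is fixed and $K$ is arbitrary;
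- (ii) $K$ is fixed and $I$ is arbitrary;
- (iii) $d$ is fixed and both $I$ and $K$ are arbitrary.

*Proof:* See Appendix E. ■

Compared with [1, Th. 5.4], the sign conditions on the data are the same, and the limit of two indefinite constraints is gone. No solvability of an SDP pair and no constraint qualification is assumed.

## V. SOFT-SHAPING CONSTRAINTS

### A. Solvable Cases

When $J\ge1$, up to $J$ users may receive several columns in (7). If $J+I\le2$, their columns can be merged.

***Theorem 5.1:*** Assume (3) and $J+I\le2$. Then (OBP) can be solved, in the sense of Definition 2.1, in deterministic polynomial time.

*Proof:* See Appendix F. ■

### B. NP-Hard Cases

***Theorem 5.2:*** Fix $J\ge1$ and $I\ge0$ with $J+I\ge3$. Then solving (OBP) in the sense of Definition 2.1 is NP-hard, and (SDR) is not always tight. Both statements hold even when $K=2$, every user has its own base station, all $C_l=\mathbf I$, all SINR targets equal one, the soft-shaping matrices have rank at most one, and at most one user has individual shaping constraints.

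*Proof:* See Appendix G. ■

The reduction is from PARTITION and uses an exponentially small $\varepsilon$. It does not exclude algorithms whose time is polynomial in $1/\varepsilon$.

## VI. SUMMARY OF SOLVABLE INSTANCES

Theorems 4.7, 5.1 and 5.2, with Proposition 3.1 and Example 1 below, cover every pair $(J,I)$.

*Corollary 6.1:* Fix $J$ and $I$, and consider all instances satisfying (3) with at most $J$ soft-shaping constraints and at most $I$ indefinite constraints per user.

- (i) (SDR) is tight on all of them if and only if $J+I\le2$.
- (ii) Unless $\mathsf P=\mathsf{NP}$, they can be solved in polynomial time, in the sense of Definition 2.1, if and only if $J=0$ or $J+I\le2$.

**TABLE I.** Classification of (OBP). Any number of semidefinite individual constraints is allowed.

| Parameters | (SDR) always tight | Complexity | References |
|---|---|---|---|
| $J=0$, $I\le2$ | yes | polynomial | [1]–[4] |
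| $J\le2$, $I=0$ | yes | polynomial | [1], [2] |
| $J=I=1$ | yes | polynomial | Prop. 3.1, Th. 5.1 |
| $J=0$, any fixed $I\ge3$ | no | polynomial | Th. 4.7 |
| $J=0$, any fixed overlap bound $d\ge3$ | no | polynomial | Th. 4.7 |
| $J\ge1$, $J+I\ge3$ | no | NP-hard | Th. 5.2 |

## VII. EXAMPLES

*1) An unbounded relaxation gap:* Let $L=1$, $K=3$, $J=0$, $C_1=\mathbf I$, $b_1=1$ and $A_{11}=\operatorname{diag}(1,1,\theta)$, with $0<\theta<1$. For the beamformer $(\xi_1,\xi_2,\xi_3)$, impose

$$|\xi_1|^2=|\xi_2|^2,\qquad\Re(\xi_1^*\xi_2)=0,\qquad\Im(\xi_1^*\xi_2)=0.$$

These force $\xi_1=\xi_2=0$, so $v^\star=1/\theta$. The matrix $\operatorname{diag}(\frac12,\frac12,0)$ is feasible for (SDR) and has cost one. The relaxation is therefore arbitrarily loose in a class covered by Theorem 4.7.

*2) Many relaxed nulls:* Suppose that each user has constraints $|h_i^Hw|^2\le\beta\|w\|^2$, with unit vectors $h_i$ and $0<\beta<1$ (cf. [4], [5]). Suppose also that $|h_i^Hh_j|\le\lambda<\beta$ for $i\ne j$. If $d+1$ of these constraints are active at a unit vector $u$, then Gershgorin's bound for their Gram matrix gives

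$$(d+1)\beta=\sum_i|h_i^Hu|^2\le1+d\lambda.$$

Hence every integer $d>(1-\beta)/(\beta-\lambda)$ bounds the overlap. For fixed $\beta$ and $\lambda$, Theorem 4.7 handles any number of such constraints in polynomial time.

*3) Unbounded overlap:* Let $L=1$, $J=0$, $A_{11}=C_1=\mathbf I$ and $b_1=1$. For a beamformer $\xi\in\mathbb C^K$ and integers $\alpha_k$, impose $|\xi_k|^2=|\xi_1|^2$ and $\Im(\xi_1^*\xi_k)=0$ for all $k$, together with $|\sum_k\alpha_k\xi_k|^2=0$. Then $v^\star=1$ if $\sum_k\pm\alpha_k=0$ for some choice of signs, and $v^\star=\infty$ otherwise. So the restriction on the overlap cannot simply be dropped unless $\mathsf P=\mathsf{NP}$.

## VIII. CONCLUSION

In the absence of soft-shaping constraints, the limit of two indefinite constraints per user comes from the SDP relaxation. The beamforming problem itself can be solved to high accuracy in polynomial time for any fixed number of them. With at least one soft-shaping constraint, tightness and polynomial solvability end at the same threshold $J+I=2$, unless $\mathsf P=\mathsf{NP}$.

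These are complexity results. We make no claim of practical speed, and we do not decide exact feasibility without a power budget.

## APPENDIX

### A. Proof of Proposition 3.1

The optimum of (SDR) is attained because $C_l\succ0$. Choose an optimal solution with the smallest sum of ranks, and write $X_l=V_lV_l^H$, where $V_l$ has full column rank $r_l$. The SINR constraints and (3) give $r_l\ge1$. Suppose that some $r_l\ge2$.

Consider $X_l(t)=V_l(\mathbf I+t\Delta_l)V_l^H$ with Hermitian $\Delta_l$. Require the left sides of the $L+J$ coupling constraints to be constant in $t$. For each user with $r_l\ge2$, also require every $D_{il}\bullet X_l(t)$ to be constant. These are homogeneous linear equations in $\sum_lr_l^2$ real unknowns. The number of unknowns exceeds the number of equations by at least

$$\sum_{l:\,r_l\ge2}(r_l^2-1-I)-J\ \ge\ 3-I-J\ >\ 0,$$

so there is a nonzero solution.

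Whenever all $\mathbf I+t\Delta_l\succeq0$, the point $X(t)$ is feasible. Indeed, $N_lV_l=0$, and a rank-one block is only multiplied by a nonnegative scalar, which preserves its individual constraints. Small $t$ of both signs are allowed, so optimality forces the objective to be constant in $t$.

Let $\lambda$ be an eigenvalue of largest modulus among all the $\Delta_l$. Then $X(-1/\lambda)$ is optimal and has a smaller sum of ranks, a contradiction. ■

### B. Proofs of Lemmas 4.1 and 4.2 and Proposition 4.3

*Lemma 4.1.* If $z\ge0$ and $z_m=0$, then $(Gz)_m\le0$. Hence every $z\ge0$ with $Gz>0$ is positive, and in particular $x>0$.

Suppose that $Gz\ge0$ and that $z$ has a negative entry. With $t=\max_l(-z_l/x_l)>0$, the vector $z+tx$ is nonnegative and has a zero entry, yet $G(z+tx)>0$. This is impossible, so $Gz\ge0$ implies $z\ge0$. Thus $G$ is invertible and $G^{-1}\ge0$. Finally, $G^{-1}b>0$ by the first observation, and $x-G^{-1}b=G^{-1}(Gx-b)\ge0$. ■

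*Lemma 4.2.* The LP is bounded below by zero and has $L+J$ constraints besides nonnegativity. A basic optimal solution therefore has at most $L+J$ positive entries, and one can be found in polynomial time for rational data [18]. Only columns of user $m$ can contribute positively to row $m$. Since $b_m>0$, one of them has positive weight. ■

*Proposition 4.3.* For primal feasible $w$ and dual feasible $y$,

$$f_0(w)-b^Ty\ \ge\ \sum_lw_l^HZ_l(y)w_l\ \ge\ 0.\tag{8}$$

Take an optimal solution $w_l=\sqrt{x_l}\,u_l$ with $u_l\in U_l$. Let $G$ have columns $a(l,u_l)$, and let $c_l=u_l^HC_lu_l>0$. Lemma 4.1 and optimality give $x=G^{-1}b>0$. Put $y=(G^{-1})^Tc\ge0$, so that $b^Ty=v^\star$.

Suppose that $u^HZ_k(y)u<0$ for some $k$ and $u\in U_k$. Give the column of $u$ a weight $t$, and replace $x$ by $x-tG^{-1}a(k,u)$. For small $t>0$ this is feasible for (4), with cost $v^\star+t\,u^HZ_k(y)u<v^\star$. Lemma 4.2 then gives a solution with one column per user and cost below $v^\star$, a contradiction. So $y$ is dual feasible, and it is optimal by (8).

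For any maximizer $y^\star$, equality in (8) shows that the optimal directions satisfy $u_l^HZ_l(y^\star)u_l=0$. For any directions with this property, define $A$ and $c$ as above. Then $A^Ty^\star=c>0$, so Lemma 4.1 applied to $A^T$ gives $A^{-1}\ge0$. Hence $x=A^{-1}b$ is nonnegative, and it is positive by Lemma 4.1. Its cost is $c^Tx=b^Ty^\star=v^\star$. ■

### C. Proof of Lemma 4.5

For every set $E$ of at most $k$ indices, apply Lemma 4.4 to the equations $q_i=0$, $i\in E$. For $E=\emptyset$, take the origin as the sample. Test every sample for membership in $\Omega$. This takes the stated time, and it remains to show that some test succeeds when $\Omega\ne\emptyset$.

Choose $\xi\in\Omega$ whose set $E^*$ of vanishing constraints is maximal under inclusion. Choose $E\subseteq E^*$ indexing a basis of their span, so that $|E|\le k$. The sets $E$ and $E^*$ define the same real zero set. Let $V$ be its connected component through $\xi$.

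The set $E^*$ contains all equality constraints. By maximality, every $q_i$ with $i\notin E^*$ is strictly positive on $V\cap\Omega$. Thus $V\cap\Omega$ is relatively open in $V$. It is also closed and nonempty, so $V\subseteq\Omega$. The sample in $V$ passes the test. ■

### D. Proof of Proposition 4.6

*The answer "no" is correct.* After Step 1 we have $C_l\succeq\kappa\mathbf I$. Suppose that $w$ is feasible and $f_0(w)\le1$. Then $\sum_l\|w_l\|^2\le1/\kappa$. If the search in Step 4 fails at $(y,\mu)$, then

$$\delta\le\mathbf 1^Ty-\mathbf 1^T\mu\le-\sum_lw_l^HZ_lw_l\le\frac\eta\kappa=\frac\delta2,$$

a contradiction.

*The cuts separate and are short.* At a query reaching Step 5, all coordinates of $z$ lie in $[0,1]$. Hence

$$\mu^T\tilde c-y^T\tilde a\le u^HZ_lu+nh\le-\eta/2<0,$$

so (6) is violated. Its coefficients are multiples of $h$, with modulus at most $h$ plus the largest spectral norm of a data matrix. Therefore every inequality (5) or (6) has binary length at most a polynomial $\varphi$ in the input length, independently of the query.

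The rounding is done by bisection with exact sign tests. Rounding down preserves nonpositivity, so $(\tilde a,\tilde c)$ is a column of user $l$.

*The ellipsoid method.* We use [18, Th. 6.4.1]. Given $n$, $\varphi$, and a separation oracle for a polyhedron in $\mathbb R^n$ defined by rational inequalities of length at most $\varphi$, it decides emptiness in oracle-polynomial time.

Until Step 4 stops the run, every query is answered by a violated inequality. These are valid answers for the empty polyhedron. So, within polynomially many steps, either Step 4 stops the run or the method declares emptiness. Each query takes the time given by Lemma 4.5.

Suppose that the method declares emptiness. Let $\Pi$ be defined by (5) and all the stored inequalities (6). The same answers are valid for a separation oracle for $\Pi$, so $\Pi$ is empty. This way of extracting a small LP is from [18, Sec. 6.5].

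*Recovery of the weights.* The LP

$$\max\{\mathbf 1^Ty-\mathbf 1^T\mu:\ 0\le z\le\mathbf 1,\ \ y^T\tilde a_j-\mu^T\tilde c_j\le0\ \text{ for all } j\}$$

is feasible at $z=0$. Its value is less than $\delta$ because $\Pi$ is empty. By LP duality, there are $x,\xi,\zeta\ge0$ with

$$\sum_jx_j\tilde a_j\ge\mathbf 1-\xi,\qquad\sum_jx_j\tilde c_j\le\mathbf 1+\zeta,\qquad\mathbf 1^T\xi+\mathbf 1^T\zeta<\delta.$$

Since $(1+\delta)/(1-\delta)\le1+\varepsilon$, the weights $x/(1-\delta)$ satisfy (7). The LP in Step 6 is therefore feasible with value at most $1+\varepsilon$. Lemma 4.2 completes the proof. ■

### E. Proof of Theorem 4.7

For $J=0$, an output other than "no" has exactly one column per user. Put $w_l=\sqrt{x_l}\,u_l$, where $u_l$ is the stored direction. Since $a\ge\tilde a$ and $c\le\tilde c$, (7) shows that $w$ satisfies (2a) and (2c), with $f_0(w)\le(1+\varepsilon)\tau_0$ in the original scaling.

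It remains to search over $\tau_0$. Let $\kappa$ be as in Step 1, but for the unscaled data, and let $\alpha>0$ be a rational upper bound of polynomial length on $\|A_{11}\|$. Every $w$ satisfying (2a) has $f_0(w)\ge v_0:=\kappa b_1/\alpha$.

Run all tests with accuracy $\varepsilon'=\varepsilon/3$. First test $\tau_0=P$, and report $v^\star>P$ if the answer is "no". Otherwise bisect $[\underline t,\overline t\,]=[0,P]$. Maintain $\underline t<v^\star$, together with beamformers of cost at most $(1+\varepsilon')\overline t$. In particular, $\overline t\ge v_0/2$ throughout.

After polynomially many steps, $\overline t-\underline t\le\varepsilon'v_0/4\le\varepsilon'\overline t/2$. This implies $\overline t\le(1+\varepsilon')\underline t$. The stored beamformers then have cost at most

$$(1+\varepsilon')^2\,\underline t\le(1+\varepsilon)\min\{v^\star,P\}.$$

All tested budgets have polynomial length, so Proposition 4.6 gives the time bound. Cases (i) and (ii) follow by taking $d=I$ and $d=K^2$. ■

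### F. Proof of Theorem 5.1

Run Algorithm 1 with $d=I$. We convert an output satisfying (7) into beamformers that satisfy (2a), (2c) and $f_s\le1+\varepsilon$ for $s=0,\dots,J$, in the scaling of Step 1. The bisection of Appendix E then applies unchanged.

Let $B$ be the set of users with more than one column. Then $|B|\le J$. If $B$ is empty, proceed as in Appendix E.

Otherwise form an auxiliary instance with levels $1+\varepsilon$. Users in $B$ keep their original data. Each other user becomes a scalar block $x_l\ge0$ whose data are its rounded column. This instance satisfies (3). By (7), its relaxation has a feasible point of cost at most $1+\varepsilon$, obtained by taking $X_l=\sum_jx_ju_ju_j^H$ over the columns of each $l\in B$. By Proposition 3.1, it has a rank-one solution $(w_B,x)$ of cost at most $1+\varepsilon$.

The SINR constraints of the users outside $B$ read $Gx\ge r(w_B)$. Here $G$ is rational with nonpositive off-diagonal entries, and

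$$r_m(w_B)=1-\sum_{l\in B}w_l^HA_{ml}w_l\ge1.$$

By Lemma 4.1, $G^{-1}\ge0$, and we may replace $x$ by $G^{-1}r(w_B)\le x$. This increases neither the interference at users in $B$ nor any $f_s$.

Substitute $x=G^{-1}r(w_B)$ into the remaining constraints, including the cost bound. The result is a feasible rational quadratic system in $w_B$ with at most

$$|B|+(J+1)+|B|(I+1)\le7$$

constraints. Lemma 4.5 finds a solution in polynomial time. For $l\notin B$, put $w_l=\sqrt{x_l}\,u_l$ with $x=G^{-1}r(w_B)>0$. The true columns are at least as favorable as the rounded ones, so all the required constraints hold. ■

### G. Proof of Theorem 5.2

It suffices to treat $(J,I)=(1,2)$, $(2,1)$ and $(3,0)$, since every other pair in the statement dominates one of these. We reduce from PARTITION [22]: given positive integers $\alpha_1,\dots,\alpha_n$, decide whether $\sum_k\sigma_k\alpha_k=0$ for some $\sigma\in\{\pm1\}^n$.

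*Step 1: Two chains of users.* Put

$$H=1+\sum_k\alpha_k,\qquad\beta_k=2^{k-1}H+\alpha_k,\qquad\beta_k'=2^{k-1}H,\qquad\Gamma=\sum_k\beta_k.$$

We build one chain of $n$ users from $\beta$ and another from $\beta'$. We describe the first and use primes for the second.

Let $p_k,q_k$ be the squared moduli of the two entries of the $k$th beamformer, and let $p_0=0$. Put $\nu_k=\beta_k-\sum_{i<k}\beta_i$, which is at least one in both chains. Impose

$$p_k+q_k\ \ge\ \nu_k+2p_{k-1}+2\sum_{i\le k-2}q_i.\tag{9}$$

This is an SINR constraint with target one, direct matrix $\mathbf I$, diagonal interference matrices, and noise power $\nu_k$.

Let $\mathcal P$ be the polytope of nonnegative $(p,q,p',q')$ for which all $2n$ constraints hold with equality. Put $r_k=p_k-q_k$ and $r_0=0$. On $\mathcal P$,

$$p_k+q_k=\beta_k+r_{k-1},\qquad r_k=2p_k+2\sum_{i<k}q_i-\sum_{i\le k}\beta_i.\tag{10}$$

These follow by induction. The second identity at $k-1$ turns equality in (9) into the first identity at $k$. The first identities up to $k$ give $r_{k-1}=\sum_{i<k}(\beta_i-2q_i)$ and $r_k=2p_k-\beta_k-r_{k-1}$, which yield the second at $k$. In particular, $|r_k|\le\sum_{i\le k}\beta_i\le\Gamma$.

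Define the affine function $e=\sum_k[2\beta_k(p_k+q_k)-\beta_k^2]$. Summing the identities $r_k^2+4p_kq_k=(\beta_k+r_{k-1})^2$ gives, on $\mathcal P$,

$$e=\sum_k(\beta_k^2+2\beta_kr_{k-1})=r_n^2+4\sum_kp_kq_k.$$

The first of these expressions also shows that $e\le\Gamma^2$.

Let $t=(r_n+r_n')/2$, with $r_n$ and $r_n'$ written by the second formula in (10). Define the affine functions

$$T=\frac{t+3\Gamma}{4\Gamma},\qquad E=\frac{(e+e')/2+6\Gamma t+9\Gamma^2}{16\Gamma^2}.$$

The function $E$ has nonnegative coefficients and constant term at least $1/8$. On $\mathcal P$,

$$16\Gamma^2(E-T^2)=\tfrac14(r_n-r_n')^2+2\sum_k(p_kq_k+p_k'q_k'),\tag{11}$$

and $\frac12\le T\le1$, $\frac14\le E\le1$.

A vertex of $\mathcal P$ has at most $2n$ positive coordinates, and each of the $2n$ pairs has a positive sum. So exactly one member of each pair is positive. At such a point $r_k=\pm(\beta_k+r_{k-1})$, and hence

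$$r_n=\sum_k\sigma_k\beta_k,\qquad r_n'=\sum_k\sigma_k'\beta_k'$$

for some sign vectors $\sigma,\sigma'$. Every pair of sign vectors arises in this way, because the positive member of each pair can be chosen freely in turn. Moreover,

$$r_n-r_n'=H\sum_k2^{k-1}(\sigma_k-\sigma_k')+\sum_k\sigma_k\alpha_k.$$

The last sum has modulus less than $H$, so the integer $r_n-r_n'$ can vanish only if $\sum_k\sigma_k\alpha_k=0$.

For a yes-instance, taking $\sigma'=\sigma$ to be a partition gives a point of $\mathcal P$ with $E=T^2$. For a no-instance, (11) is at least $1/4$ at every vertex. Since $E-T^2$ is concave, the same bound holds throughout $\mathcal P$. As $\sqrt E+T\le2$, we obtain

$$\sqrt E-T\ge\frac1{128\Gamma^2}\quad\text{on }\mathcal P\text{ for a no-instance.}\tag{12}$$

*Step 2: A test user.* Add a user with beamformer $(\xi_1,\xi_2)$ and SINR constraint $|\xi_1|^2+|\xi_2|^2\ge1+E$. The $2n+1$ users introduced so far form the *core*. Let $\mathcal E$ be the set of core beamformers for which all core SINR constraints are equalities.

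Put $\chi=|\xi_1|^2$ and $\omega=\xi_1^*\xi_2$, and define

$$g_0=\Re\omega+\Im\omega+2(\chi-1)-T,\qquad g_2=-\Re\omega,$$

$$g_1=\Re\omega+\Im\omega-2(\chi-1)-T,\qquad g_3=-\Im\omega.$$

For a yes-instance, take a point with $E=T^2$ and let $\xi=(1,T)$. This is a point of $\mathcal E$ with all $g_s\le0$.

For a no-instance, we claim that no point of $\mathcal E$ has all $g_s\le\gamma$, where $\gamma=1/(1000\Gamma^2)$. At such a point we would have $|\omega|\le\Re\omega+\Im\omega+4\gamma$, and hence

$$\sqrt{\chi(1+E-\chi)}+2|\chi-1|=|\omega|+2|\chi-1|\le T+5\gamma.$$

As a function of $\chi$, the left side is concave on $[0,1]$ and on $[1,1+E]$. Its values at $0$, $1$ and $1+E$ are $2$, $\sqrt E$ and $2E$. Each is at least $\sqrt E$, because $\frac14\le E\le1$. Thus $\sqrt E-T\le5\gamma$, contradicting (12).

*Step 3: Conversion to power and soft-shaping constraints.* For $s>J$, impose $g_s\le0$ directly. These are $3-J=I$ indefinite individual constraints on the test user.

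For $s\le J$, we rewrite $g_s$ on $\mathcal E$. Number the core users in the order of construction. Their equalities have the triangular form

$$\|w_m\|^2-\sum_{l<m}w_l^HR_{ml}w_l-b_m=0.$$

Each $g_s$ is a constant plus a sum of Hermitian forms, one per user. Adding $y_m$ times the $m$th equality, for all $m$, changes the matrix of user $l$ by $y_l\mathbf I-\sum_{m>l}y_mR_{ml}$. It changes the constant by $-\sum_my_mb_m$.

Choose positive integers $y_m$ from the last user to the first. We can make each matrix dominate any prescribed matrix of polynomial length, and can make the constant negative by enlarging $y_1$. Each choice increases the binary length by at most a polynomial amount, so all the $y_m$ have polynomial length.

Doing this first for $s=1,\dots,J$ and then for $s=0$, we obtain on $\mathcal E$

$$g_s=F_s(w)-\theta_s,\qquad F_s(w)=\sum_lw_l^HG_{sl}w_l,\qquad\theta_s>0,$$

where $G_{sl}\succeq0$ and $G_{0l}\succeq\mathbf I+\sum_{s=1}^JG_{sl}$.

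Add $J+1$ users with beamformers $\hat w_0,\dots,\hat w_J$, which interfere with nobody. Write $\hat p_s$ for the squared modulus of the first entry of $\hat w_s$. Their SINR constraints are

$$\hat p_s\ge1+F_s(w)\quad(s=1,\dots,J),\qquad\hat p_0\ge1+F_0(w)-\sum_{s=1}^JF_s(w)-\sum_l\|w_l\|^2,$$

where $l$ ranges over the core. All the interference matrices here are positive semidefinite. The soft-shaping constraints are $\hat p_s\le\tau_s:=1+\theta_s$ for $s=1,\dots,J$.

For given core beamformers, the total power is at least $J+1+F_0(w)$. Equality holds when the added SINR constraints are tight and the second entries of the $\hat w_s$ vanish. Set

$$P=J+1+\theta_0,\qquad\varepsilon=\gamma/\max\{P,\tau_1,\dots,\tau_J\}.$$

The instance has polynomial length and all the properties stated in the theorem.

*Step 4: Correctness.* For a yes-instance, the point from Step 2 extends to a feasible point of power at most $P$. A solver must therefore give answer (b) of Definition 2.1.

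For a no-instance, answer (b) would give $F_s(w)\le\theta_s+\gamma$ for $s=0,\dots,J$. By Lemma 4.1, we can scale the core beamformers down into $\mathcal E$. This preserves the individual constraints and increases no $F_s$. The resulting point has all $g_s\le\gamma$, contradicting Step 2. A solver must therefore give answer (a). Thus the type of answer decides PARTITION.

Finally, take any no-instance, so that $v^\star>P$. In (SDR), choose any point of $\mathcal P$ for the chains, and give the test user the matrix $\operatorname{diag}(1,E)$. This corresponds to $\chi=1$ and $\omega=0$, so all $g_s\le0$. The identities of Step 3 are linear in the lifted matrices, and hence this point extends to a feasible point of (SDR) with cost at most $P$. The relaxation is not tight. ■
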